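\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The path homology cascade in pruned feedforward networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced path homology of a fully connected feedforward network with $L$ layers lies in degree $L-1$. In experiments it moves down through the degrees as small weights are removed. We prove that this cascade occurs at every depth when the weights are independent and the width $n$ is large, and we show that it consists of sharp phase transitions. Let $p$ be the fraction of connections kept. There are constants $1=\lambda_3<\lambda_4<\cdots<3.921$, independent of the depth, such that for $3\le k\le L-1$ almost all homology lies in degree $k$ when $np^2$ tends to a limit between $\lambda_k$ and $\lambda_{k+1}$. In that range the $k$th Betti number satisfies a law of large numbers at the scale $n^{1+k/2}$. Thus each degree dominates in turn, and however deep the network is, the whole descent from degree $L-1$ to degree $3$ takes place while the mean number of inputs per neuron falls from $2\sqrt n$ to $\sqrt n$.
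\end{abstract}

\section{Introduction}

Removing the weights of a neural network in order of increasing magnitude produces a nested family of directed graphs. Path homology \cite{GLMY} and its persistent version \cite{CM} are natural tools for describing such a family, because they take the direction of the connections into account. To interpret them on a trained network, one needs to know what they would be if the weights carried no information.

Chowdhury, Gebhart, Huntsman and Yutin \cite{CGHY} settled this for the first graph in the family. They proved that a multilayer perceptron (MLP) of widths $n_1,\dots,n_L$ has reduced path homology only in degree $L-1$, of rank $\prod_i(n_i-1)$. They also pruned a small trained network and found, to their surprise, that the homology does not simply disappear. It cascades from the top degree down to degree zero. This observation raises several questions. Does a deep network pass through every degree? At which densities does it do so, and how much homology is there at each stage?

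We address these questions for independent, identically distributed weights with a continuous distribution, as in a freshly initialized network. Thresholding then keeps each connection independently with the same probability. Degrees $0$, $1$ and $2$ can be understood by counting vertices, arcs and squares. The higher degrees behave differently. Their transitions all occur at densities of the same order, and they are caused by cycles whose size grows with the network.

\subsection{Contributions and statement of results}

Let $G=G(L,n,p)$ have layers $V_1,\dots,V_L$ of size $n$, with each arc from $V_i$ to $V_{i+1}$ present independently with probability $p$. Let $\beta_k$ be its $k$th reduced path Betti number over a field of characteristic zero. Throughout, $L$ is fixed, $n\to\infty$, and \emph{whp} means with probability tending to one. Degree $k$ is \emph{dominant} if $\beta_k/\sum_j\beta_j\to1$ in probability.

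\begin{theorem}\label{thm:main}
There are constants
\[1=\lambda_3<\lambda_4<\lambda_5<\cdots<3.921\]
and continuous functions $\omega_k:(0,\infty)\to[0,1]$, $k\ge3$, with $\omega_k(\lambda)>0$ exactly when $\lambda>\lambda_k$, such that the following holds for every $L$.

Let $3\le k\le L-1$ and $np^2\to\lambda\in(\lambda_k,\infty)$. If $k<L-1$, assume also that $\lambda<\lambda_{k+1}$. Then degree $k$ is dominant. More precisely, whp
\begin{align*}
\beta_k&=(1+o(1))\,(L-k)\,\omega_k(\lambda)\,\lambda^{k/2}\,n^{1+k/2},\\
\beta_j&=O(n^{1+j/2})\quad\text{for } j<k,\\
\beta_j&=O(n^2\log^{2j}n)\quad\text{for } j>k.
\end{align*}
\end{theorem}

The number $\omega_k(\lambda)$ is the limiting ratio of the dimension of the $k$th path chain space to the number of paths of length $k$. We compute $\omega_3$ explicitly and prove the bound
\begin{equation}\label{eq:cheb}
\frac{\lambda_k}{1-e^{-\lambda_k}}\le4\cos^2\frac{\pi}{k+1},
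\end{equation}
which gives $\lambda_4<2.38$ and $\lambda_5<2.83$. We do not obtain closed forms for $\lambda_k$ or $\omega_k$ when $k\ge4$.

The second theorem is much easier. It supplies the two ends of the cascade.

\begin{theorem}\label{thm:ends}
Let $L\ge3$.
\begin{enumerate}
\item If $np^2\to\infty$, then degree $L-1$ is dominant and $\beta_{L-1}\sim n^Lp^{L-1}$ whp.
\item If $np^2\to\lambda\in(0,1)$, then whp every Betti number is $O(n^2\log^{2L}n)$.
\item If $p=n^{-\alpha}$, then the dominant degree is $2$ for $\frac12<\alpha<\frac23$, is $1$ for $\frac23<\alpha<1$, and is $0$ for $\alpha>1$. In these three cases, whp
\[\beta_2\sim\tfrac{L-2}{2}n^4p^4,\quad\beta_1\sim(L-1)n^2p,\quad\beta_0\sim Ln,\]
respectively.
\end{enumerate}
\end{theorem}

Together the theorems show that as $p$ decreases, each of the degrees $L-1,L-2,\dots,0$ becomes dominant, in that order.

The proof of Theorem~\ref{thm:main} has three parts. We first construct the functions $\omega_k$. We then separate their thresholds, by showing that neurons in one layer can be traded for connections to the next. Finally we bound the chain spaces below their thresholds. This last part is essential. Consecutive degrees have natural scales that differ by a factor $\sqrt n$, so the equation $\omega_{k+1}(\lambda)=0$ alone would still allow every $k$-cycle to be a boundary.

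\section{Related Work}

Zhu and Chi \cite{ZC} extended the decomposition of cycles in \cite{CGHY} to arbitrary layered digraphs and derived an algorithm for the top homology. Lemmas~\ref{lem:omega} and~\ref{lem:rec} below are forms of their decompositions. Huntsman \cite{Hun} studied the magnitude homology of layered digraphs. Explicit generators for path chain spaces, under restrictions on the digraph, were given by Grigor'yan \cite{Gri} and by Fu and Ivanov \cite{FI}.

For Erd\H{o}s--R\'enyi digraphs, Chaplin \cite{Cha} found regimes in which $\beta_1$ does or does not vanish, and proved vanishing in higher degrees at densities below $1/n$. The degree one case of Theorem~\ref{thm:ends} is the layered analogue of one of his results. Path chain spaces are diagonal magnitude homology groups \cite{Asao}. Magnitude homology of random graphs is studied at densities of order $1/n$ in \cite{AHK}, and its Eulerian variant is studied in \cite{GM}. We are not aware of earlier work that identifies the transitions of Theorem~\ref{thm:main}.

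In random clique complexes, successive degrees dominate at different powers of $n$ \cite{Kah}. Our transitions are closer to the single one found by Linial and Peled \cite{LP} in random $d$-complexes. From their work we take the use of local limits. From \cite{ALLM} we take the idea of excluding cycles of intermediate size. Our local limit is not a tree in general, and paths cannot be added to a network one at a time, so both ideas need different proofs here.

We also use L\"uck's bound on small eigenvalues of integer matrices \cite{Luck}. The inequality behind \eqref{eq:cheb} is of Golod--Shafarevich type \cite{GS}, and the same recursion governs generic unfrustrated spin chains \cite{Mov}. Separating critical points by comparing partial derivatives is a strategy from percolation theory \cite{AG}.

\section{Preliminaries}

\subsection{Path homology}

A \emph{$k$-path} is a sequence $x_0\to x_1\to\cdots\to x_k$. Let $\mathcal A_k$ be the span of the $k$-paths, with $\mathcal A_{-1}$ the ground field. Put
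\[\partial(x_0,\dots,x_k)=\sum_i(-1)^i(x_0,\dots,\widehat{x_i},\dots,x_k)\]
and $\Omega_k=\{\gamma\in\mathcal A_k:\partial\gamma\in\mathcal A_{k-1}\}$. Reduced path homology is the homology of $(\Omega_*,\partial)$. Hence
\begin{equation}\label{eq:morse}
0\le\dim\Omega_k-\beta_k\le\dim\Omega_{k-1}+\dim\Omega_{k+1}.
\end{equation}
These dimensions are the same over all fields of characteristic zero, and we work over $\mathbb R$. We write $N^+(v)$ and $N^-(v)$ for out- and in-neighborhoods. A cycle of the underlying undirected graph is called a \emph{circuit}.

\subsection{Stacks}

A \emph{stack} is a digraph $H$ with layers $U_1,\dots,U_m$ in which every arc goes from some $U_i$ to $U_{i+1}$. A \emph{thread} is a path $(x_1,\dots,x_m)$ through all the layers. An \emph{$i$-line} is a maximal nonempty set of threads that agree outside coordinate $i$.

Let $Z(H)$ be the space of functions on threads that sum to zero on every line. This is the space of $(m-1)$-cycles of $H$. Write $z(H)$ for its dimension and $S(H)$ for the union of the supports of its elements. Then $z(H)\le|S(H)|$, and both $Z(H)$ and $S(H)$ increase when vertices or arcs are added. For $m=0$ we set $Z(H)=\mathbb R$. For $m=2$, $Z(H)$ is the cycle space of a bipartite graph, so every arc in the support of a cycle lies on a circuit within that support.

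If $x$ is a vertex or an arc, let $Z|_x$ be the space of restrictions of elements of $Z(H)$ to the threads through $x$. The kernel of restriction is $Z(H-x)$, so
\begin{equation}\label{eq:delete}
z(H)-z(H-x)=\dim Z|_x.
\end{equation}

For $a\in V_i$ and $b\in V_{i+k}$, $k\ge2$, we call $(a,b)$ a \emph{$k$-pair}. Let $G_{ab}$ be the stack on the $k-1$ layers between $a$ and $b$, with the first layer cut down to $N^+(a)$ and the last to $N^-(b)$. We identify its threads with the paths from $a$ to $b$.

\begin{lemma}[{\cite[Prop.~3.9]{ZC}}]\label{lem:omega}
For $k\ge2$, $\Omega_k(G)$ is the direct sum of the spaces $Z(G_{ab})$ over all $k$-pairs.
\end{lemma}

\begin{proof}
Deleting an endpoint of a path leaves a path. Deleting an interior vertex leaves a sequence that skips a layer, and this sequence determines the endpoints and the line of the original path. Its coefficient in $\partial\gamma$ is, up to sign, the sum of $\gamma$ over that line.
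\end{proof}

If $\gamma\in Z(G_{ab})$ and we fix $x_0,\dots,x_i$ and $x_j,\dots,x_k$, the resulting function of the other coordinates belongs to $Z(G_{x_ix_j})$. We call it a \emph{slice} of $\gamma$.

For $v\in U_j$, let $H^v$ be the stack on the first $j-1$ layers of $H$, with the last of them cut down to $N^-(v)$.

\begin{lemma}[{cf.\ \cite[Prop.~4]{CGHY}, \cite[Prop.~3.4]{ZC}}]\label{lem:rec}
For $m\ge2$, $Z(H)$ is the kernel of the map
\[\bigoplus_{v\in U_m}Z(H^v)\longrightarrow\bigoplus_{u\in U_{m-1}}Z(H^u)\]
whose $u$-component sends $(\gamma_v)$ to $\sum_{v\in N^+(u)}\gamma_v(\,\cdot\,,u)$.
\end{lemma}

\begin{proof}
Put $\gamma_v=\gamma(\,\cdot\,,v)$. The conditions on $i$-lines with $i<m$ say that $\gamma_v\in Z(H^v)$. The conditions on $m$-lines say that the image of $(\gamma_v)$ is zero.
\end{proof}

\subsection{Degree bounds}

\begin{lemma}\label{lem:deg}
Let $np^2\to\lambda\in(0,\infty)$ and $\varepsilon>0$. The following hold whp.
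\begin{enumerate}
\item All in- and out-degrees are at most $(1+\varepsilon)np$.
\item Two distinct vertices have at most $\log n$ common neighbors in any layer.
\item For all $a,c$, at most $(1+\varepsilon)^3n^2p^3$ pairs $(u,v)$ satisfy $a\to u\to v\to c$. The same bound holds for pairs with $a\to u\to v\leftarrow c$ and $u\ne c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each count is binomial, in the third case after conditioning on the two relevant neighborhoods. Apply the Chernoff bound and a union bound.
\end{proof}

\section{Path homology outside the critical window}

Let $R$ be a positive integer or $\infty$. A $3$-path $(a,u,v,b)$ is \emph{$R$-tied} if $uv$ lies on a circuit of length at most $2R$ in $G_{ab}$. (Together with $a$ and $b$, such a circuit forms a trapezohedron in the sense of \cite{Gri}.) A longer path is $R$-tied if all of its $3$-subpaths are. By taking slices, we see that every path in the support of an element of $\Omega_j$, $j\ge3$, is $\infty$-tied.

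\begin{proposition}\label{prop:tied}
Let $np^2\to\lambda\in(0,\infty)$, and suppose that $R<\infty$ or $\lambda<1$. Whp each $2$-path is the initial or final segment of $O(\log^2n)$ $R$-tied $3$-paths, uniformly. In particular, whp there are $O(n^2\log^{2j}n)$ $R$-tied $j$-paths for each $j\ge3$.
\end{proposition}

\begin{proof}
Put $\kappa=(1+\varepsilon)^3n^2p^4$. If $\lambda<1$, choose $\varepsilon$ so that $\kappa$ has a limit below $1$. Fix a $2$-path $(a,u,v)$ and condition on the arcs among its three layers. We may assume that these arcs obey Lemma~\ref{lem:deg}.

Consider circuits $u_1v_1u_2\cdots u_\ell v_\ell$ with $u_1=u$, $v_\ell=v$, all $u_i\in N^+(a)$, and all $v_i$ in the layer of $v$. There are at most $\log n$ choices for $u_\ell$. There are at most $\kappa/p$ choices for each of $(v_1,u_2),\dots,(v_{\ell-2},u_{\ell-1})$ in turn, and then at most $\log n$ for $v_{\ell-1}$. A vertex $b$ of the next layer receives arcs from all the $v_i$ with probability $p^\ell$. Thus $(a,u,v,b)$ is an $R$-tied path with probability at most
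\[p^2\log^2n\sum_{\ell=2}^R\kappa^{\ell-2}=O(n^{-1}\log^2n).\]
These events are independent for different $b$. By the Chernoff bound, $O(\log^2n)$ of them occur, except with probability $e^{-\Omega(\log^2n)}$. Take a union bound over $(a,u,v)$, and reverse all arcs to treat final segments. The last assertion follows because there are $O(n^2)$ $2$-paths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
If $np^2\to\infty$, then whp all degrees between consecutive layers are $(1+o(1))np$. So $G$ has $(1+o(1))n^Lp^{L-1}$ threads, while the numbers of lines and of shorter paths are $O(n^{L-1}p^{L-3})$. Since $\beta_{L-1}=z(G)$, this proves the first assertion. The second follows from Proposition~\ref{prop:tied} with $R=\infty$.

Let $p=n^{-\alpha}$ with $\alpha>\frac12$. The expected number of $\infty$-tied $3$-paths is at most $L\sum_{\ell\ge2}n^{2\ell+2}p^{4\ell}=O(n^6p^8)$. Embed $G$ in a network with $np^2=\frac12$ and apply Proposition~\ref{prop:tied} there. We obtain $\dim\Omega_j\le n^{6+o(1)}p^8=o(n^4p^4)$ whp for all $j\ge3$.

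Next, $\dim\Omega_2=\sum(X_{ab}-1)_+$, where $X_{ab}$ counts the $2$-paths from $a$ to $b$. We have $0\le\binom X2-(X-1)_+\le\binom X3$, and $\sum\binom{X_{ab}}3$ has mean $O(n^5p^6)$. The sum $\sum\binom{X_{ab}}2$ counts squares. Its mean is asymptotic to $\frac{L-2}2n^4p^4$, and for $\alpha<1$ it is concentrated by the usual second moment estimate. Finally, $\dim\Omega_1$ is binomial with mean $(L-1)n^2p$, and $\dim\Omega_0=Ln$. In each of the three ranges, one chain space has dimension of larger order than all the others. Now apply \eqref{eq:morse}.
\end{proof}

\section{Path homology in the critical window}

\subsection{The limiting dimension}

Although Theorem~\ref{thm:main} concerns equal widths, its proof requires unequal ones. Fix $m\ge2$. Let $H$ be a random stack with layer sizes $n_1,\dots,n_m$, in which arcs from $U_i$ to $U_{i+1}$ appear independently with probability $p_i$. All these parameters depend on $n$. Set $p_0=p_m=1$. We call $H$ \emph{critical with profile} $\mu\in(0,\infty)^m$ if $p_i=\Theta(n^{-1/2})$ for $1\le i<m$ and
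\[n_ip_{i-1}p_i\to\mu_i\qquad(1\le i\le m).\]
The two outer layers then have size $\Theta(\sqrt n)$ and the others have size $\Theta(n)$. The expected number of threads is $M=\prod n_i\prod p_i=\Theta(n^{(m-1)/2})$.

\begin{proposition}\label{prop:limit}
There is a continuous function $w_m:(0,\infty)^m\to[0,1]$ such that $\E z(H)/M\to w_m(\mu)$ whenever $H$ is critical with profile $\mu$. If $w_m(\mu)>0$ and $\mu'\ge\mu$ coordinatewise, then $w_m(\mu')>0$.
\end{proposition}

\begin{proof}
Call two threads adjacent if they share a line. We first show that, conditionally on a fixed sequence $\pi$ being a thread, its neighborhood of any fixed radius, together with the lines in it, has a limit law depending only on $\mu$.

The $i$-line through a thread is indexed by the vertices of $U_i$ joined to both $x_{i-1}$ and $x_{i+1}$. Call this pair the \emph{socket} of the line. For $i=1$ or $m$ the socket is a single vertex. Explore from $\pi$ breadth first, keeping a set $W$ of known vertices and revealing all arcs inside $W$. On meeting a socket for the first time, test which vertices of $U_i\setminus W$ are joined to it, and add them to $W$.

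Suppose $W$ has bounded size. All that is known about a vertex outside $W$ is that it failed the earlier tests. Passing both the current test and an earlier one requires at least one more arc than passing the current test alone. So the vertices of $U_i\setminus W$ pass independently with probability $(1+o(1))p_{i-1}p_i$. A vertex that passes has a further arc to or from $W$ with probability $O(n^{-1/2})$. In the limit, therefore, each new socket receives a Poisson$(\mu_i)$ number of new vertices, joined to nothing else in $W$. This description involves only $\mu$, as required.

We pass to dimensions by L\"uck's argument \cite{Luck}. Let $P_D$ be the set of threads all of whose lines have at most $D$ elements. The expected number of other threads is $O(M/D)$. Let $B$ be the incidence matrix of all lines against the threads in $P_D$, and let $\Delta=B^{\mathsf T}B$. Its kernel consists of the cycles supported in $P_D$, so
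\[0\le\E z(H)-\E\dim\ker\Delta=O(M/D).\]
The matrix $\Delta$ is integral, with spectrum in $[0,mD]$. The product of its nonzero eigenvalues is a positive integer. Hence, for $0<\eta<1$, at most $|P_D|\log(mD)/\log(1/\eta)$ eigenvalues lie in $(0,\eta)$. It follows that $\tr(1-\Delta/mD)^h$ differs from $\dim\ker\Delta$ by at most
\[|P_D|\left(\frac{\log(mD)}{\log(1/\eta)}+\Big(1-\frac\eta{mD}\Big)^h\right).\]
Now $M^{-1}\E\tr(1-\Delta/mD)^h$ is the conditional expectation of the diagonal entry at $\pi$, taken to be $0$ if $\pi\notin P_D$. This entry is a bounded function of a neighborhood of $\pi$, so its expectation has a limit depending only on $\mu$. Choosing $D$ large, then $\eta$ small, then $h$ large proves the convergence.

For continuity, let $\mu^{(j)}\to\mu$. A sufficiently slow diagonal of critical stacks with profiles $\mu^{(j)}$ is critical with profile $\mu$. Therefore $w_m(\mu^{(j)})\to w_m(\mu)$. The last assertion holds because a profile can be increased by adding vertices.
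\end{proof}

\begin{lemma}\label{lem:conc}
Let $H$ be critical, and obtain $H'$ by deleting each vertex independently with probability $\eta\in[0,1)$. For every fixed $q\ge2$,
\[\|z(H')-\E z(H')\|_q=O(n^{-1/4}M).\]
\end{lemma}

\begin{proof}
For $v\in U_i$, let $Y_v$ count the paths in $H$ from $v$ to $U_m$. Conditioning on $N^+(v)$ and using Minkowski's inequality gives, for $u\in U_{i+1}$,
\[\|Y_v\|_q\le\big\||N^+(v)|\big\|_q\,\|Y_u\|_q=O(n_{i+1}p_i)\|Y_u\|_q.\]
The same reasoning applies to paths from $U_1$ to $v$, and the two counts are independent. So the number $\tau_v$ of threads through $v$ satisfies $\|\tau_v\|_q=O(M/n_i)$.

Reveal the vertices one at a time, each with its incoming arcs and its deletion status. The variable $z(H'-v)$ does not depend on the data revealed at $v$, and $0\le z(H')-z(H'-v)\le\tau_v$ by \eqref{eq:delete}. The martingale increment at $v$ therefore has $q$-norm at most $2\|\tau_v\|_q$. By Burkholder's inequality \cite{Bur} and Minkowski's inequality, the squared $q$-norm of a sum of martingale increments is at most a constant times the sum of their squared $q$-norms. Here that sum is $O(\sum_iM^2/n_i)=O(n^{-1/2}M^2)$.
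\end{proof}

In particular $z(H)/M\to w_m(\mu)$ in $L^1$. This remains true if some layer sizes are binomial with means $n_i$ and independent of the arcs. Indeed, we can condition on the sizes, which are $(1+o(1))n_i$ outside an event of superpolynomially small probability.

For $k\ge3$ define
\[\omega_k(\lambda)=w_{k-1}(\lambda,\dots,\lambda),\quad\lambda_k=\inf\{\lambda:\omega_k(\lambda)>0\}.\]
If $np^2\to\lambda$, the stack $G_{ab}$ of a $k$-pair has profile $(\lambda,\dots,\lambda)$ and $M=n^{k-1}p^k$. Summing over the $(L-k)n^2$ pairs gives
\begin{equation}\label{eq:lln}
n^{-1-k/2}\dim\Omega_k\to(L-k)\lambda^{k/2}\omega_k(\lambda)\quad\text{in }L^1.
\end{equation}

For $k=3$, $G_{ab}$ is a random bipartite graph of mean degree $\lambda$. Let $\rho$ be the largest solution of $\rho=1-e^{-\lambda\rho}$. The largest component contains asymptotically a fraction $\rho$ of the vertices and a fraction $1-(1-\rho)^2$ of the arcs, and almost all other arcs lie in tree components (see \cite{BJR}). Hence
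\[\omega_3(\lambda)=\rho(2-\rho)-2\rho/\lambda.\]
This is zero for $\lambda\le1$. It is positive for $\lambda>1$, since $-\log(1-\rho)>2\rho/(2-\rho)$ on $(0,1)$. Thus $\lambda_3=1$.

\subsection{The thresholds are bounded and distinct}

\begin{proposition}\label{prop:bounded}
Inequality \eqref{eq:cheb} holds, and $\lambda_k<3.921$, for all $k\ge3$.
\end{proposition}

\begin{proof}
Write $w_m$ for $w_m(\lambda,\dots,\lambda)$ and put $r=(1-e^{-\lambda})/\lambda$. Set $w_0=1$ and $w_1=1-r$. These are the values of $\E z/M$ for a stack with no layers and for a single layer of Poisson$(\lambda)$ size.

Apply Lemma~\ref{lem:rec} to a critical stack with constant profile $\lambda$. The domain of the map has expected dimension $(w_{m-1}+o(1))M$. The image lies in the summands for which $u$ has an out-neighbor. That event is independent of $H^u$ and has probability $1-e^{-\lambda}+o(1)$. Also, the stacks $H^u$ together have $(1+o(1))M/\lambda$ threads on average. Therefore
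\[w_m\ge w_{m-1}-r\,w_{m-2}\qquad(m\ge2).\]

Suppose $1/r>4\cos^2(\pi/(k+1))$. Choose $0<\theta<\pi/(k+1)$ with $1/r\ge4\cos^2\theta$. The numbers
\[q_m=\frac{\sin((m+2)\theta)}{2\cos\theta\,\sin((m+1)\theta)},\qquad0\le m\le k-1,\]
are positive and satisfy $q_0=1$ and $q_m=1-1/(4q_{m-1}\cos^2\theta)$. By induction $w_m\ge q_mw_{m-1}>0$ for $1\le m\le k-1$, so $\omega_k(\lambda)>0$. Since $1/r$ increases with $\lambda$, this proves \eqref{eq:cheb}. Finally, $1/r>4$ at $\lambda=3.921$.
\end{proof}

To separate the thresholds, we show that removing the last layer lets us lower one coordinate of the profile. We then spread this saving over all coordinates.

\begin{lemma}\label{lem:link}
Let $m\ge2$. If $w_{m+1}(\mu_1,\dots,\mu_{m+1})>0$, then
\[w_m\big(\mu_1,\dots,\mu_{m-1},\mu_m(1-e^{-\mu_{m+1}})\big)>0.\]
\end{lemma}

\begin{proof}
Let $H$ be critical with $m+1$ layers and the given profile. If $v$ is the only out-neighbor of $u\in U_m$, every cycle vanishes on the threads ending in $uv$. Let $\widetilde H^v$ be $H^v$ with all such vertices $u$ removed. Lemma~\ref{lem:rec} gives $z(H)\le\sum_{v\in U_{m+1}}z(\widetilde H^v)$. The last layer of $\widetilde H^v$ has binomial size, with mean asymptotic to $n_mp_m(1-e^{-\mu_{m+1}})$, and is independent of the earlier arcs. Take expectations and divide by $M$.
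\end{proof}

\begin{proposition}[Exchange]\label{prop:exchange}
Let $1\le i\le m-2$ and $s>0$. Obtain $\mu'$ from $\mu$ by replacing $(\mu_i,\mu_{i+1})$ with $(e^{-s}\mu_i,e^{25s}\mu_{i+1})$. If $\mu,\mu'\in(0,5]^m$ and $w_m(\mu)>0$, then $w_m(\mu')>0$.
\end{proposition}

\begin{proof}
Start with critical parameters of profile $\mu$. For $0\le t\le s$, define $H_t$ by keeping each vertex of $U_i$ with probability $e^{-26t}$ and replacing $p_i$ with $e^{25t}p_i$. Then $H_0$ has profile $\mu$ and $H_s$ has profile $\mu'$. Differentiating the product measure and using \eqref{eq:delete} gives
\begin{equation}\label{eq:russo}
\frac{d}{dt}\E z(H_t)=25\,\E\sum_e\dim Z|_e-26\,\E\sum_v\dim Z|_v.
\end{equation}
Here $v$ runs over the surviving vertices of $U_i$ and $e$ over the arcs leaving them.

Mark each vertex of $U_{i+1}$ independently with probability $1/26$. Let $K_v$ be the kernel of the restriction map
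\[Z|_v\longrightarrow\bigoplus_{u\in N^+(v)\text{ unmarked}}Z|_{vu}.\]
Then
\begin{equation}\label{eq:mark}
\E\sum_v\dim Z|_v\le\frac{25}{26}\,\E\sum_e\dim Z|_e+\E\sum_v\dim K_v.
\end{equation}

Take an element of $K_v$ and fix all coordinates except $x_{i+1}$ and $x_{i+2}$. The result is a cycle of the bipartite graph between the marked out-neighbors of $v$ and $N^-(x_{i+3})$. If $i+2=m$, the latter set is replaced by $U_m$. So $\sum_v\dim K_v$ is at most the number of threads whose arc $x_{i+1}x_{i+2}$ lies on a circuit of this graph.

Conditionally on a given thread being present, the expected number of such circuits of length $2\ell$ is at most
\[p_{i+1}\Big(\tfrac1{26}\,e^{25t}n_{i+1}p_ip_{i+1}\cdot n_{i+2}p_{i+1}p_{i+2}\Big)^{\ell-1}.\]
The quantity in parentheses is at most $25/26+o(1)$. Summing over $\ell$ gives $\E\sum_v\dim K_v=O(n^{-1/2}M)$, uniformly in $t$. By \eqref{eq:russo} and \eqref{eq:mark}, $\E z(H_s)\ge\E z(H_0)-o(M)$. Proposition~\ref{prop:limit} completes the proof.
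\end{proof}

\begin{proposition}\label{prop:strict}
For $k\ge3$ we have $\lambda_{k+1}\ge\exp(26^{-k})\,\lambda_k$.
\end{proposition}

\begin{proof}
Put $m=k-1$ and $s=26^{-k}$. Take $\lambda_{k+1}<\lambda<4$, so that $w_{m+1}(\lambda,\dots,\lambda)>0$. Define $s_1=s$ and $s_{i+1}=s+25s_i$. Then $s_m\le26^{m-1}s<e^{-4}$.

Apply Proposition~\ref{prop:exchange} to $w_{m+1}$ at positions $i=1,\dots,m-1$ in turn, with parameters $s_i$. All coordinates stay below $5$, and we obtain
\[w_{m+1}(e^{-s}\lambda,\dots,e^{-s}\lambda,\ e^{s_m-s}\lambda,\ \lambda)>0.\]
Since $e^{s_m}(1-e^{-\lambda})\le\exp(s_m-e^{-4})<1$, Lemma~\ref{lem:link} and monotonicity give $\omega_k(e^{-s}\lambda)>0$. Let $\lambda$ decrease to $\lambda_{k+1}$.
\end{proof}

\subsection{A gap in the sizes of cycles}

From now on $np^2\to\lambda\in(0,\infty)$, and \emph{tied} means $600$-tied. We show that a cycle of $G_{ab}$ which uses one path that is not tied must use a positive fraction of all paths from $a$ to $b$. The case of $4$-pairs is a union bound, and the general case follows from it by taking slices.

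\begin{proposition}\label{prop:gap4}
There is $\delta=\delta(\lambda)>0$ such that whp the following holds for every $4$-pair $(a,b)$ and every $\gamma\in Z(G_{ab})$. If $\supp\gamma$ contains a path that is not tied, then $|\supp\gamma|\ge\delta n$.
\end{proposition}

\begin{proof}
Fix $(a,b)$. It suffices to bound the failure probability by $O(n^{-3})$. Condition on $A=N^+(a)$ and $B=N^-(b)$, which we may assume have size at most $2np$. For $v$ in the middle layer, let $\Gamma_v\subseteq A\cup B$ be its set of neighbors in $G_{ab}$, and let $d_v=|\Gamma_v|$. The sets $\Gamma_v$ are independent, and each $d_v$ has bounded moments of every order.

A sixth moment estimate gives $\sum_vd_v^{600}=O(n)$ with probability $1-O(n^{-3})$. On this event, H\"older's inequality shows that every set $T$ of $t$ middle vertices satisfies
\begin{equation}\label{eq:light}
p^2\sum_{v\in T}d_v^3\le\varphi_t:=C(t/n)^{199/200},
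\end{equation}
where $C$ depends only on $\lambda$. We take $C$ large enough that $\varphi_t\ge p^2$.

\emph{Components.} Given $\gamma$, let $C_v$ be the set of pairs $\{u,w\}$ with $(u,v,w)\in\supp\gamma$. Among the vertices with $C_v\ne\emptyset$, call distinct $v,v'$ \emph{linked} if $C_v\cap C_{v'}\ne\emptyset$. Let $T$ be a connected component of the resulting graph, and put $t=|T|$.

Suppose $(u,v,w)\in\supp\gamma$ with $v\in T$. In the slice obtained by fixing $w$, the arc $uv$ lies on a circuit within the support. Consecutive middle vertices of this circuit are linked, so its length is at most $2t$. The same holds for $vw$ in the slice obtained by fixing $u$. Thus the path is tied if $t\le600$. It remains to rule out components with $600<t\le\delta n$.

\emph{Scores.} Given an ordering of $T$, call a set \emph{old at $v$} if it is contained in $\Gamma_{v'}$ for some $v'$ preceding $v$. The \emph{score} of $v$ is given by the first rule that applies:
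\begin{itemize}
\item $2$, if $\Gamma_v$ contains two disjoint old pairs;
\item $3/2$, if $\Gamma_v$ contains an old triple;
\item $1$, if $\Gamma_v$ contains an old pair;
\item $0$, otherwise.
\end{itemize}
We claim that if $T$ is a component with $t\ge3$, then at least a fraction $2^{-t}/60$ of its orderings have total score at least $61t/60$.

The conditions on $1$-lines and $3$-lines show that the bipartite graph with edge set $C_v$ has no vertex of degree one. So it contains three consecutive edges $e_1,f,e_2$ with $e_1\cap e_2=\emptyset$. By the conditions on $2$-lines, there are vertices $y_1,y,y_2$ linked to $v$ with $e_1\in C_{y_1}$, $f\in C_y$ and $e_2\in C_{y_2}$. In a uniformly random ordering, the score of $v$ is at least
\[\mathbf 1[y_1<v]+\mathbf 1[y_2<v],\]
which has mean $1$. If $v$ is not a leaf of the graph of links, this bound can be improved in one of two ways.
\begin{itemize}
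\item Suppose $v$ is linked to some $y_3\notin\{y_1,y_2\}$. With probability at least $1/12$, $v$ comes after $y_3$ and before $y_1$ and $y_2$. The score then exceeds the bound by at least $1$.
\item Otherwise $y_1\ne y_2$ and $y\in\{y_1,y_2\}$, say $y=y_1$. With probability $1/6$ we have $y_1<v<y_2$. Then $e_1\cup f$ is an old triple, and the score exceeds the bound by at least $1/2$.
\end{itemize}
So every vertex other than a leaf has mean score at least $13/12$. If there are at most $3t/5$ leaves, the total score has mean at least $31t/30$. As it never exceeds $2t$, it is at least $61t/60$ with probability at least $1/60$. If there are more leaves, consider the orderings in which the leaves come last. These form a fraction at least $2^{-t}$. No two leaves are linked, so each leaf then scores $2$ and the total is at least $6t/5$. This proves the claim.

\emph{The union bound.} Choose $\delta$ small enough that $\varphi_t\le1$ for $t\le\delta n$. Fix an ordered set $T$ of $t$ middle vertices and reveal the sets $\Gamma_v$ in order. As long as the revealed sets satisfy the bound in \eqref{eq:light}, there are at most $\varphi_t/p^2$ old pairs and at most as many old triples. The next vertex therefore has score $\sigma$ with conditional probability at most $\varphi_t^\sigma$, for each of the four values of $\sigma$. Hence the probability that \eqref{eq:light} holds and the total score is at least $61t/60$ is at most $4^t\varphi_t^{61t/60}$.

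Scores do not depend on $\gamma$. By the claim and Markov's inequality, the probability that some set of size $t$ satisfies \eqref{eq:light} and is a component for some $\gamma$ is at most
\[\binom nt\,60\cdot8^t\,\varphi_t^{61t/60}\le60\big(C'(t/n)^{1/100}\big)^t,\]
because $\frac{199}{200}\cdot\frac{61}{60}>1.01$. Decrease $\delta$ so that $C'\delta^{1/200}\le\frac12$. For $600<t\le\delta n$, the last expression is at most $60\cdot2^{-t}(t/n)^3$. Its sum over $t$ is $O(n^{-3})$.
\end{proof}

\begin{proposition}\label{prop:gap}
For each $k\ge4$ there is $\delta_k=\delta_k(\lambda)>0$ such that whp the following holds for every $k$-pair $(a,b)$ and every $\gamma\in Z(G_{ab})$. If $\supp\gamma$ contains a path that is not tied, then $|\supp\gamma|\ge\delta_kn^{k/2-1}$.
\end{proposition}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:deg} and Propositions~\ref{prop:tied} and~\ref{prop:gap4}. We induct on $k$, so let $k\ge5$. For a path $(x_0,\dots,x_k)$ write $W_i=(x_i,\dots,x_{i+4})$, where $0\le i\le k-4$. The path is tied exactly when every $W_i$ is tied.

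Suppose $\pi\in\supp\gamma$ and its subpath $W_i$ is not tied. Proposition~\ref{prop:gap4}, applied to a slice, gives at least $\delta n$ paths in $\supp\gamma$ that agree with $\pi$ outside $x_{i+1},x_{i+2},x_{i+3}$.

If $i<k-4$, then $W_{i+1}$ is tied for only $O(\sqrt n\log^4n)$ of these paths. Indeed, $x_{i+4}$ and $x_{i+5}$ are fixed. There are $O(\sqrt n)$ choices for $x_{i+3}$, and then $O(\log^2n)$ choices for each of $x_{i+2}$ and $x_{i+1}$. Symmetrically, if $i>0$, then $W_{i-1}$ is tied for only $O(\sqrt n\log^4n)$ of them.

Using the first estimate repeatedly, we may assume that $i=k-4$. By the second estimate, at least $\delta n/2$ of the resulting paths have $W_{k-5}$ not tied. By Lemma~\ref{lem:deg}, each value of $x_{k-1}$ occurs in $O(\sqrt n)$ of them. So there are $\Omega(\sqrt n)$ vertices $v$ for which the slice $x_{k-1}=v$, an element of $Z(G_{av})$, has a path in its support that is not tied. By induction, each of these slices has support of size at least $\delta_{k-1}n^{(k-1)/2-1}$. Sum over $v$.
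\end{proof}

\subsection{Below the threshold}

A space of small dimension can have large support. The next lemma shows that in this case deleting a few vertices at random destroys most of the support.

\begin{lemma}\label{lem:thin}
Let $H$ be any fixed stack with $m$ layers. Obtain $H'$ by deleting each vertex independently with probability $\eta>0$. Then
\[\E|S(H')|\le\eta^{-m}z(H).\]
\end{lemma}

\begin{proof}
For a thread $\pi$ of $H$, let $H'+\pi$ be the stack induced on the vertices of $H'$ and of $\pi$. Call $\pi$ \emph{good} if all of its vertices were deleted and $\pi\in S(H'+\pi)$. These two events are independent, so $\pi$ is good with probability at least $\eta^m\,\PP(\pi\in S(H'))$.

For each good $\pi$, choose a cycle of $H'+\pi$ that is nonzero at $\pi$. It vanishes at every other good thread, because $H'+\pi$ contains only one deleted vertex in each layer. The chosen cycles are therefore linearly independent in $Z(H)$. So there are at most $z(H)$ good threads, and we take expectations.
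\end{proof}

\begin{proposition}\label{prop:sub}
Let $k\ge4$ and $np^2\to\lambda\in(0,\lambda_k)$. Then whp every element of $\Omega_k$ is supported on tied paths, and $\dim\Omega_k=O(n^2\log^{2k}n)$.
\end{proposition}

\begin{proof}
Put $m=k-1$ and $\nu=n^{k/2-1}\ge n$. By Propositions~\ref{prop:tied} and~\ref{prop:gap} and a union bound, it suffices to prove that for a fixed $k$-pair
\begin{equation}\label{eq:goal}
\PP\big(|S(G_{ab})|\ge\delta_k\nu\big)=O(n^{-3}).
\end{equation}
Choose $c>1$ with $c\lambda<\lambda_k$, and $\eta\in(0,1)$ with $c(1-\eta)^{16}>1$. Let $H_0$ have $m$ layers and arc probability $p$, with outer layers of size $\lfloor cnp\rfloor$ and inner layers of size $\lfloor cn\rfloor$. Obtain $H_{j+1}$ from $H_j$ by deleting each vertex independently with probability $\eta$.

Since $\omega_k(c\lambda)=0$, we have $\E z(H_0)=o(\nu)$. Lemma~\ref{lem:thin} gives $\E|S(H_1)|=o(\nu)$.

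We now improve this estimate. Whp we can realize $H_0$ inside $G'_{a'b'}$, where $(a',b')$ is a fixed $k$-pair of the wider network $G'=G(k+1,\lceil2cn\rceil,p)$. Proposition~\ref{prop:gap} for $G'$ shows that whp $S(H_1)$ consists of paths that are tied in $G'$. By Proposition~\ref{prop:tied} and the symmetry between $k$-pairs, whp at most $\sqrt n$ tied paths join $a'$ to $b'$. So $z(H_1)\le n^{-1/2}\nu$ whp. Lemma~\ref{lem:conc} with $q=2$ now forces $\E z(H_1)=O(n^{-1/4}\nu)$. The same lemma with $q=60$ then gives
\[\PP\big(z(H_1)>n^{-1/5}\nu\big)=O(n^{-3}).\]

Condition on a stack $H_1$ with $z(H_1)\le n^{-1/5}\nu$. All later stacks satisfy the same bound. Let $F_j$ be the event $|S(H_j)|\ge\delta_k\nu$. By Lemma~\ref{lem:thin} and Markov's inequality,
\[\PP(F_{j+1}\mid H_1,\dots,H_j)\le\delta_k^{-1}\eta^{-m}n^{-1/5}\qquad(j\ge1).\]
The event $F_{16}$ implies each of the fifteen events $F_2,\dots,F_{16}$. Hence $\PP(F_{16})=O(n^{-3})$.

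Finally, except with probability $e^{-\Omega(\sqrt n)}$, every layer of $H_{16}$ is at least as large as the corresponding layer of $G_{ab}$. Given the layer sizes, both stacks have independent arcs of probability $p$. We can therefore couple them so that $G_{ab}\subseteq H_{16}$ outside this event. This proves \eqref{eq:goal}.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have seen that $\lambda_3=1$. By Propositions~\ref{prop:bounded} and~\ref{prop:strict}, the thresholds are strictly increasing and less than $3.921$. By Proposition~\ref{prop:limit}, $\omega_k$ is continuous and is positive exactly on $(\lambda_k,\infty)$.

Let $k$ and $\lambda$ be as in the theorem. For $j<k$, Lemma~\ref{lem:deg} bounds the number of $j$-paths, and hence $\dim\Omega_j$, by $O(n^{1+j/2})$. For $k<j\le L-1$ we have $j\ge4$ and $\lambda<\lambda_j$, so Proposition~\ref{prop:sub} gives $\dim\Omega_j=O(n^2\log^{2j}n)$. For $j\ge L$ we have $\Omega_j=0$. All of these dimensions are $o(n^{1+k/2})$. The theorem follows from \eqref{eq:morse} and \eqref{eq:lln}.
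\end{proof}

\section{Discussion}

The cascade reported in \cite{CGHY} occurs at every depth without any training. Its presence alone is therefore not evidence of learned structure. Theorems~\ref{thm:main} and~\ref{thm:ends} give a reference against which the positions and heights of the Betti curves of a wide trained network can be compared.

The proof also describes persistence. Add the arcs in order of decreasing weight magnitude, and use $np^2$ as the time parameter. The number of bars of degree $k$ that have ended by a given time is at most $\dim\Omega_{k+1}$ at that time. For $k\ge3$ and any time $\lambda\in(\lambda_k,\lambda_{k+1})$, Proposition~\ref{prop:sub} bounds this number by $n^{2+o(1)}$, whereas $\Theta(n^{1+k/2})$ bars have begun.

One part of the picture holds for arbitrary weights. Suppose that a pruned network $G$ of width $n$ has all out-degrees at least $d\ge2\sqrt n$ in its first $L-1$ layers. Put $a_0=1$ and $a_j=\sum_{v\in V_j}z(G^v)$, so that $a_1=n$. Lemma~\ref{lem:rec} gives $a_{j+1}\ge da_j-na_{j-1}$, and hence $a_{j+1}\ge(d/2)a_j$ by induction. Therefore
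\[\beta_{L-1}\ge a_L-a_{L-1}\ge n\,(d/2-1)(d/2)^{L-2}.\]
So the top homology of a trained network survives at least until some neuron outside the last layer has fewer than $2\sqrt n$ outgoing connections.

Several questions remain open. We do not know the limit of the sequence $\lambda_k$, the behavior at the thresholds themselves, or the precise sizes of the Betti numbers when $0<\lambda<1$. Past $\lambda_{k+1}$, degree $k$ is no longer dominant, but we have not shown that $\beta_k$ becomes $o(n^{1+k/2})$. Finally, the proof of Proposition~\ref{prop:limit} uses characteristic zero, and it would be interesting to know whether the thresholds are the same over finite fields.

\end{document}
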